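# Instance-Optimal Collaborative Classification on Every Interaction Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Maystre, Kumarappan, Bütepage and Lalmas (2021) correct noisy item labels by using a graphical model in which each user has Dirichlet-distributed class proportions. Exact inference in this model is hard in the worst case, and their guarantees concern one family of random graphs. We study the model on an arbitrary interaction graph, with bounded user histories, unrestricted item popularities, any number of classes and class-conditional noise. At every noise level, a polynomial-time algorithm attains the best possible probability of perfect recovery, and another makes at most a constant times the Bayes-optimal number of mistakes. Below a noise threshold that does not depend on the graph, the full posterior can be sampled in polynomial time. All three guarantees hold up to an inverse-polynomial additive error. If users may have prior preferences among three or more classes, none is achievable at any noise level, under a standard complexity assumption.

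## 1 INTRODUCTION

Labels attached to items on an online platform are often wrong, and the behavior of users helps to find the errors. Maystre et al. (2021) formalize this as *collaborative classification*. Each of $N$ items belongs to one of $K$ classes and carries a noisy label, and each user divides their attention among the classes in unknown proportions.

Their model defines a posterior over the classes. They note that one would like to compute it, set this aside as intractable, and use a mean-field approximation. They then prove perfect recovery on a homogeneous random graph with order $N \log N$ users. Their real datasets are very different, with most items rarely seen and a few extremely popular. This leaves a basic question: On a given interaction graph, how close can an efficient algorithm come to exact Bayesian inference?

We fix an arbitrary graph and draw the classes and labels from the model (Section 3). Our algorithms identify the poorly connected items, optimize the posterior by local search, and then raise the temperature slowly to turn the optimum into a sample.

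We prove three guarantees, each valid on every graph (Section 4). Perfect recovery has no statistical-computational gap. The optimal number of mistakes can be matched up to a constant factor, however small the optimal error rate. Below a noise threshold the factor is one, and the posterior itself can be sampled. We also describe the graphs on which few mistakes are possible, and we show that symmetry among the classes is essential.

The main technical contribution is a bound on clusters of errors that does not depend on item degrees. It combines a correlation inequality with a percolation argument, and shows that the evidence supplied by a set's boundary pays for the number of such sets.

Our results have limits. User histories are bounded, as in the analysis of Maystre et al., and our constants are far from practical. We study their inference model on a fixed graph, so our theorems do not contain their random-graph theorems. At high noise we do not know whether the constant factor can be reduced to one.

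## 2 RELATED WORK

**Worst-Case Inference.** With two items per user, the posterior is a ferromagnetic Potts model with external fields. For $K=2$ its mode is a minimum cut (Greig et al., 1989), but approximating its partition function is #BIS-hard for general fields (Goldberg and Jerrum, 2007). Liu and Yin (2026) recently obtained running time $\exp(\tilde O(N^{1/3}))$ for such log-supermodular problems. For $K\ge3$ log-supermodularity is lost, and finding the mode contains the NP-hard multiway cut problem (Dahlhaus et al., 1994).

**Random Fields.** Helmuth et al. (2023) give algorithms for the Ising model with independent random fields on bounded-degree graphs. The field strength they require depends on the degree. El Alaoui et al. (2023) and Huang et al. (2024) sample by combining weak Poincaré inequalities with a sequence of warm starts, and we borrow this scheme. In our setting the degrees are unbounded and the fields are dependent.

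**Label Recovery.** Globerson et al. (2015) and Foster et al. (2018) bound the Hamming error for binary labels with noisy edge measurements on structured graphs. Like the former, we use a Peierls argument that flips a connected set of errors. Yu and Polyanskiy (2022) prove that belief propagation is optimal for two communities on sparse random graphs.

**Local Search and Percolation.** Expansion moves, and the device of summing their optimality conditions over the classes, are due to Boykov et al. (2001). Lang et al. (2018) show that these moves solve instances assumed to be perturbation-stable. We derive what we need from the model instead. Swapping two samples on a component of their disagreement comes from van den Berg (1993), and our counting lemma is in the spirit of Karger's (1993) random contraction.

## 3 INTERACTION MODEL

In this section we define the problem and its two benchmarks, and we describe the algorithms.

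### 3.1 Problem Definition & Model

User $i\in[M]$ interacts with a set $\mathcal N_i\subseteq[N]$ of at most $S$ items, where $S\ge2$. These sets are otherwise arbitrary, and they may repeat. For $x\in[K]^N$, let $n_{ik}(x)$ count the items of $\mathcal N_i$ in class $k$, and write $(z)_n=z(z+1)\cdots(z+n-1)$. Integrating out class proportions with a symmetric $\mathrm{Dir}(\alpha)$ prior gives

$$\mu(x)\propto\prod_{i\in[M]}\psi_i(x),\qquad \psi_i(x)=\prod_{k}(\alpha)_{n_{ik}(x)} .$$

The true classes are $v\sim\mu$. Given $v$, the labels $\hat v_j\sim Q(\cdot\mid v_j)$ are independent. The $K\times K$ confusion matrix $Q$ has distinct rows and smallest entry $q>0$. For a set of users $H$, let

$$w_H(x)=\prod_j Q(\hat v_j\mid x_j)\prod_{i\in H}\psi_i(x),\qquad \pi_H\propto w_H .$$

The posterior is $\pi=\pi_{[M]}$, with marginals $\pi_j$. It is the item marginal of model (1) of Maystre et al., with $\alpha_{ik}=\alpha$ and $\beta_{jk}\propto Q(\hat v_j\mid k)$. For $S=2$, the prior is the Potts model on an arbitrary multigraph at inverse temperature $\log(1+1/\alpha)$.

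With unlimited computation, the best probability of perfect recovery and the smallest expected number of mistakes are

$$P^*=\mathbf E\max_x\pi(x),\qquad B^*=\sum_j\mathbf E\big[1-\max_k\pi_j(k)\big].$$

The parameters $K,S,\alpha,Q$ are fixed and known. Constants, denoted $C$ or $C'$, depend only on them, as do the degrees of polynomials. *Polynomial time* means $\mathrm{poly}(N,M,1/\varepsilon)$ operations on real numbers, for a given $\varepsilon\in(0,1)$. We write $d$ for Hamming distance and $\mathrm{TV}$ for total variation distance.

### 3.2 Inference Algorithms

Two items are *adjacent in $H$* if they share a user of $H$. Components, connectedness and neighbors refer to this adjacency. The *boundary* $\partial_HU$ of a set of items $U$ consists of the users of $H$ with items both inside and outside $U$. We write $\partial U$ when $H=[M]$.

The first algorithm removes small, weakly attached sets. The constant $L$ is defined in Appendix A.

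> **Algorithm 1** Peel
> 1. Start with $H=[M]$ and all items.
> 2. While a nonempty set $U$ of remaining items has $|U|<L$ and $|\partial_HU|<L$, delete $U$ and every user meeting $U$.
> 3. Return the final set $H$, called the *core*, and the number $r$ of deleted sets.

The other two algorithms run with $H$ equal either to the core or to $[M]$. A *block* is a set $D$, empty or connected, with $|D|+|\partial_HD|\le\ell$. An *expansion* moves any set of items into a single class.

> **Algorithm 2** Search
> 1. Start from $x=\hat v$.
> 2. While an expansion or a relabeling of a block raises $\log w_H(x)$ by more than $\xi$, apply one, chosen deterministically.
> 3. Return the final labeling $x^\circ$.

For $\theta\ge0$, let $\nu_\theta(x)\propto w_H(x)^{1+\theta}e^{-\theta d(x,x^\circ)/N}$. Note that $\nu_0=\pi_H$.

> **Algorithm 3** Heat
> 1. Start from $x=x^\circ$.
> 2. For $\theta=\theta_1>\dots>\theta_T=0$, repeat $n$ times: choose a uniformly random block $D$ and redraw $x_D$ from $\nu_\theta(\cdot\mid x_{D^c})$.
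> 3. Return $x$.

**Running Time.** The parameters are set in Appendix B. The numbers $1/\xi$ and $T$ are polynomial, and $n$ is polynomial times the number of blocks. On the core $\ell=O(\log((N+M)/\varepsilon))$, and on $[M]$ it is larger by $O(r)$.

A block is specified by one of its items and at most $S\ell$ decisions on whether to add the first undecided neighbor. Hence all blocks and their relabelings can be listed in polynomial time multiplied by $e^{O(\ell)}$. Because $n\mapsto\log(\alpha)_n$ is convex, the best expansion into a given class is a submodular minimization problem, which is solvable in polynomial time (Iwata et al., 2001). Search makes $O((N+M)/\xi)$ moves. The total time is therefore polynomial on the core, and polynomial times $e^{Cr}$ on $[M]$.

## 4 THEORETICAL RESULTS

We begin with the inequality that drives the analysis. It says that influences pulling toward different classes carry less total weight than the same influences pulling together. The full proofs of the theorems are in the appendices.

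A positive set function $F$ is *log-supermodular* if $F(U\cup V)F(U\cap V)\ge F(U)F(V)$. The FKG inequality states that increasing functions are nonnegatively correlated under a distribution proportional to such an $F$ (Fortuin et al., 1971).

**Lemma 1** (Merging)**.** *Let $F$ be log-supermodular on the subsets of a finite set $J$, and let $h_1,\dots,h_K$ be nonnegative and increasing. Summing over ordered partitions $(V_1,\dots,V_K)$ of $J$, with empty parts allowed,*

$$\sum\prod_kF(V_k)\,h_k(V_k)\le\sum\prod_kF(V_k)\,h_k(V_1).$$

*Proof.* Fix $V_3,\dots,V_K$, and let $U$ be the rest of $J$. The distribution of $V\subseteq U$ proportional to $F(V)F(U\setminus V)$ is log-supermodular and invariant under complementation. Two uses of FKG give

$$\mathbf E[h_1(V)h_2(U\setminus V)]\le\mathbf E[h_1(V)]\,\mathbf E[h_2(V)]\le\mathbf E[h_1(V)h_2(V)].$$

Thus replacing $(h_1,h_2)$ by $(h_1h_2,1)$ does not decrease the sum. Repeat for $k=3,\dots,K$. □

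Our first theorem concerns perfect recovery, at any noise level.

**Theorem 1.** *There is a polynomial-time algorithm whose output $\bar v$ satisfies $\mathbf P[\bar v=v]\ge P^*-\varepsilon$ on every interaction graph.*

On sparse graphs $P^*$ is typically negligible, and the number of mistakes is the relevant measure.

**Theorem 2.** *There is a polynomial-time algorithm that, on every interaction graph, outputs distributions $\bar\beta_j$ with $\sum_j\mathbf E\,\mathrm{TV}(\bar\beta_j,\pi_j)\le Cr+\varepsilon$. Their modes $\bar v_j$ satisfy*

$$\mathbf E\,d(\bar v,v)\le B^*+Cr+\varepsilon\le C'B^*+\varepsilon .$$

When $r=0$, the confidence scores and the classifier are therefore Bayes-optimal up to $\varepsilon$. This happens on all graphs once the labels are accurate enough.

**Theorem 3.** *On every interaction graph, in polynomial time multiplied by $e^{Cr}$, one can sample from a distribution $\bar\pi$ with $\mathbf E\,\mathrm{TV}(\bar\pi,\pi)\le\varepsilon$. There is $\delta_0=\delta_0(K,S,\alpha)>0$ such that, if $Q(k\mid k)\ge1-\delta_0$ for all $k$, then $r=0$ on every graph.*

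*Sketch of proof of Theorems 1–3.* By Lemma 1, a connected set of errors is exponentially unlikely in its size plus the number of users it cuts. On the core, the number of such sets grows at a smaller exponential rate. This applies to local optima and to samples alike, so any two of them differ only on blocks. Hence Search finds a near-optimum and Heat tracks its target. Finally, at least half of the peeled sets are ambiguous even under the exact posterior, so $r\le C\min\{B^*,\log(1/P^*)\}$. □

When is $B^*$ small? Let $\sigma_j=\min_{U\ni j}(|U|+|\partial U|)$ be the cost of isolating item $j$.

**Theorem 4.** *On every interaction graph, $C^{-1}\sum_je^{-C\sigma_j}\le B^*\le C\sum_je^{-\sigma_j/C}$.*

A vanishing error rate is thus possible exactly when $\sigma_j\to\infty$ in probability for a uniformly random item $j$.

Maystre et al. also allow user-specific priors, for which $\psi_i(x)=\prod_k(\alpha_{ik})_{n_{ik}(x)}$. These break Lemma 1, and they also break the conclusions.

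**Theorem 5.** *Let $K\ge3$ and $S=2$, fix any $Q$ as above, and allow $\alpha_{ik}\in\{1,2\}$. Suppose that a polynomial-time algorithm recovers $v$ with probability at least $1/2$ whenever $B^*\le2^{-N}$. Then $k$-Clique on $n$ vertices has a randomized algorithm running in time $f(k)\,\mathrm{poly}(n)$.*

The existence of such an algorithm for $k$-Clique is widely disbelieved. Any of our three polynomial-time guarantees, extended to these priors, would provide one.

## 5 CONCLUSION

Collaborative classification is hard for worst-case labels. For labels generated by the model, however, no interaction graph with bounded histories can separate efficient from optimal algorithms for perfect recovery. The same holds for posterior inference at low noise, and for the error rate up to a constant factor.

Two questions remain open. The first is whether the factor in Theorem 2 can approach one at every noise level. The second is whether the constants can be made independent of $S$.

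## References

Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE TPAMI*, 23(11), 2001.

E. Dahlhaus, D. Johnson, C. Papadimitriou, P. Seymour, and M. Yannakakis. The complexity of multiterminal cuts. *SIAM J. Comput.*, 23(4), 1994.

A. El Alaoui, R. Eldan, R. Gheissari, and A. Piana. Fast relaxation of the random field Ising dynamics. arXiv preprint, 2023.

C. Fortuin, P. Kasteleyn, and J. Ginibre. Correlation inequalities on some partially ordered sets. *Commun. Math. Phys.*, 22, 1971.

D. Foster, D. Reichman, and K. Sridharan. Inference in sparse graphs with pairwise measurements and side information. In *AISTATS*, 2018.

A. Globerson, T. Roughgarden, D. Sontag, and C. Yildirim. How hard is inference for structured prediction? In *ICML*, 2015.

L. A. Goldberg and M. Jerrum. The complexity of ferromagnetic Ising with local fields. *Combin. Probab. Comput.*, 16(1), 2007.

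D. Greig, B. Porteous, and A. Seheult. Exact maximum a posteriori estimation for binary images. *J. R. Stat. Soc. B*, 51(2), 1989.

T. Helmuth, W. Perkins, and S. Petti. Approximation algorithms for the random field Ising model. *SIAM J. Discrete Math.*, 37(3), 2023.

B. Huang, S. Mohanty, A. Rajaraman, and D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv preprint, 2024.

S. Iwata, L. Fleischer, and S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. *J. ACM*, 48(4), 2001.

D. Karger. Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm. In *SODA*, 1993.

H. Lang, D. Sontag, and A. Vijayaraghavan. Optimality of approximate inference algorithms on stable instances. In *AISTATS*, 2018.

J. Liu and Y. Yin. Approximating #BIS in $\exp(\tilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.

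L. Maystre, N. Kumarappan, J. Bütepage, and M. Lalmas. Collaborative classification from noisy labels. In *AISTATS*, 2021.

K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7(1), 1987.

J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Commun. Math. Phys.*, 152, 1993.

Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations. arXiv:2211.15242, 2022.

## A CLUSTERS OF ERRORS

### A.1 Constants

Let $A=\log\big((\alpha)_S/\alpha^S\big)$. Each $\log\psi_i$ varies by at most $A$. Define

$$\Gamma=(K+1)A,\qquad\gamma=\log\Big(1+\frac1{\alpha+S}\Big),\qquad\lambda=\min\Big\{\frac12,\frac\gamma{4\Gamma}\Big\},$$

$$\tau=e^{\lambda\gamma}-1,\qquad\rho=\frac{\tau^2}{K+2\tau+\tau^2},\qquad c=\tfrac12\min\{\lambda\gamma,\rho\}.$$

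Fix $p\in(0,1)$ so small that

$$(S+1)\log\frac1{1-p}+pS\log\frac{K^3}p\le\frac c2.\tag{1}$$

These constants do not depend on $Q$. Let

$$\zeta=\max_{k\ne l}\sum_yQ(y\mid k)^{1-\lambda}Q(y\mid l)^\lambda .$$

Since the rows of $Q$ are distinct, $\zeta<1$. Let $L$ be the least positive integer with

$$\min\Big\{1,\frac1{pL}\Big\}\log\frac{K^3}p\le\frac14\log\frac1\zeta,\tag{2}$$

and let $\kappa=\min\{c/2,\frac14\log(1/\zeta)\}$.

### A.2 A Chernoff Bound

Fix $H$, a set of items $D$, and $a,b\in[K]^D$. Let $\mathrm{sp}(a)$ count the users $i\in H$ such that $a$ is not constant on $\mathcal N_i\cap D$. Let $\mathrm{bd}(a,b)$ count the users $i\in\partial_HD$ such that $a$ and $b$ are two different constants on $\mathcal N_i\cap D$. Put $R(b)=w_H(b,v_{D^c})/w_H(v)$.

**Lemma 2.**
$$\mathbf E\big[\mathbf 1\{v_D=a\}R(b)^\lambda\big]\le\zeta^{d(a,b)}\,e^{-\gamma(1-\lambda)\mathrm{sp}(a)-\gamma\lambda\,\mathrm{sp}(b)}\,(1-\rho)^{\mathrm{bd}(a,b)}.$$

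*Proof.* Averaging over the labels gives a factor of at most $\zeta^{d(a,b)}$. It remains to treat the user factors.

For $V\subseteq D^c$, let
$$F(V)=\prod_{i\in[M]}(\alpha)_{|\mathcal N_i\cap V|},\qquad\varphi_{i,m}(V)=(\alpha+|\mathcal N_i\cap V|)_m .$$
The function $F$ is log-supermodular because $\log(\alpha)_n$ is convex in $n$, and each $\varphi_{i,m}$ is increasing. Let $m_i=|\mathcal N_i\cap D|$, and let $a_{ik}$ and $b_{ik}$ be the class counts of $a$ and $b$ on $\mathcal N_i\cap D$. With $\lambda_i=\lambda\mathbf 1\{i\in H\}$, set $h_{ik}=\varphi_{i,a_{ik}}^{1-\lambda_i}\varphi_{i,b_{ik}}^{\lambda_i}$. If $Z$ normalizes $\mu$, we must bound

$$Z^{-1}\sum\prod_kF(V_k)\prod_ih_{ik}(V_k),\tag{3}$$

where the sum is over ordered partitions of $D^c$.

Consider a user $i$ counted by $\mathrm{bd}(a,b)$, with constants $k\ne l$. Choose $j\in\mathcal N_i\setminus D$ and write $\chi(V)=\mathbf 1\{j\in V\}$. Adding $j$ to $V$ multiplies $\varphi_{i,m_i}$ by at least $e^\gamma$. Hence $h_{ik}e^{-\lambda\gamma\chi}$ and $h_{il}e^{-\lambda\gamma\chi}$ are still increasing. As $j$ lies in exactly one class, the factor we have taken out equals

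$$e^{\lambda\gamma(\chi(V_k)+\chi(V_l))}=1-\rho+\rho\sum_{k'}\chi(V_{k'})+\tau\chi(V_k)+\tau\chi(V_l).\tag{4}$$

Substitute (4) for all such users, expand (3), apply Lemma 1 to each term, and recombine. Every argument outside $F$ becomes $V_1$. By the choice of $\rho$, (4) becomes
$$1-\rho+(K\rho+2\tau)\chi(V_1)=(1-\rho)e^{2\lambda\gamma\chi(V_1)}.$$
So each of these users contributes $(1-\rho)\varphi_{i,m_i}(V_1)$.

Any other user contributes $\prod_kh_{ik}(V_1)$. For $z>0$ and nonnegative integers $n_k$ summing to $m$, comparing sorted factors gives $\prod_k(z)_{n_k}\le(z)_m$. If two of the $n_k$ are positive, the largest factor drops from $z+m-1$ to at most $z+m-2$. Here $z+m\le\alpha+S$, so this gains $e^{-\gamma}$. The contribution is therefore at most $\varphi_{i,m_i}(V_1)$. For $i\in H$ it has a further factor $e^{-\gamma(1-\lambda)}$ if $i$ is counted by $\mathrm{sp}(a)$, and $e^{-\gamma\lambda}$ if $i$ is counted by $\mathrm{sp}(b)$.

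After all these gains are extracted, what remains is
$$Z^{-1}\sum\prod_kF(V_k)\prod_i\varphi_{i,m_i}(V_1)=\mathbf P[v_j=1\text{ for all }j\in D]\le1.\qquad\square$$

### A.3 Counting Patterns

A *pattern* is a nonempty connected set $D$ with a marking $(a,b,b'):D\to[K]^3$. A user of $H$ is *cut* if it belongs to $\partial_HD$ or if the marking is not constant on its items in $D$. Write $t$ for the number of cut users, and call $|D|+t$ the *size* of the pattern. Set $h=1$ when we work with the core and $h=1+rL$ when we work with $H=[M]$.

**Lemma 3.** *For any item $j_0$, summing over the patterns with $j_0\in D$,*
$$\sum\zeta^{|D|/4}e^{-ct/2}\le(K^3/p)^h .$$

*Proof.* Open each user of $H$ independently with probability $p$. Call the components formed by the open users *clusters*, and let $\omega_j$ be the expected reciprocal size of the cluster of $j$. Activate each cluster independently with probability $p$, and give it a uniform mark in $[K]^3$. If $j_0$ is active, output its marked component among the active items, using adjacency in all of $H$.

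A given pattern is output if three things happen. Its cut users are closed, the clusters that then partition $D$ are active with the right marks, and the at most $St$ neighboring clusters are inactive. This has probability at least $(1-p)^{(S+1)t}\,\mathbf E(p/K^3)^Y$, where $Y$ is the number of clusters in $D$ after the cut users are forced closed.

Each such cluster either was a cluster before, or contains an item of a cut user that was open. Thus $\mathbf EY\le\sum_{j\in D}\omega_j+pSt$. The output probabilities sum to at most one, so Jensen's inequality and (1) give

$$\sum e^{-ct/2}(p/K^3)^{\sum_{j\in D}\omega_j}\le1.\tag{5}$$

Suppose that $j$ was not peeled. Grow its cluster by examining up to $L-1$ core users, each time a new one on the boundary of the current set. Such a user exists as long as the set has fewer than $L$ items, by the stopping rule of Peel. Each open user adds an item, so the cluster size stochastically dominates $1+\mathrm{Bin}(L-1,p)$. Hence $\omega_j\le\min\{1,1/(pL)\}$.

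The set $D$ contains at most $h$ peeled items, since there are at most $rL$ of them and they are isolated in the core. Using $\omega_j\le1$ for these, the claim follows from (5) and (2). □

### A.4 Stable Distributions

Given $\hat v$, call a distribution $\nu$ on $[K]^N$ *stable* if, for all $z\in[K]^N$, $D\subseteq[N]$ and $b\in[K]^D$,

$$\nu\big(x_D=b,\ x=z\text{ on the neighbors of }D\big)\le e^{1+\Gamma\,\mathrm{sp}(z_D)}R,\qquad R=\frac{w_H(b,z_{D^c})}{w_H(z)}.\tag{6}$$

Neighbors of $D$ lie outside $D$. For every $x$ in this event, $w_H(x)/w_H(z_D,x_{D^c})=R$.

**Lemma 4.** *Let $\xi\le1/(2KN)$. The following are stable: each $\nu_\theta$, the point mass at $x^\circ$, and the point mass at a maximizer $x^*$ of $\log w_H(x)-\xi d(x,x^\circ)$.*

*Proof.* The map $x\mapsto(z_D,x_{D^c})$ is injective on the event in (6). So the event has $\nu_\theta$-probability at most $\min\{1,R(eR)^\theta\}\le eR$.

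If $x^*$ is in the event, its optimality gives $R\ge e^{-\xi N}\ge e^{-1}$.

Suppose that $x^\circ$ is in the event. For each $k$, consider the expansion of $x^\circ$ that moves $\{j\in D:z_j=k\}$ into class $k$. The $K$ resulting changes of $\log w_H$ sum to at most $K\xi$. Compare this sum with $-\log R$, the change caused by making all the moves together. The label terms agree. So do the terms of users not counted by $\mathrm{sp}(z_D)$, since at most one move affects each of them. For each other user the two differ by at most $(K+1)A$. Hence $-\log R\le1+\Gamma\,\mathrm{sp}(z_D)$. □

**Proposition 1.** *Let $\nu,\nu'$ be stable distributions determined by $\hat v$. Given $\hat v$, draw $x\sim\nu$ and $x'\sim\nu'$ independently of each other and of $v$. Mark each component of $\{j:x_j\ne v_j\text{ or }x'_j\ne v_j\}$ by $(v,x,x')$. Let $X_j$ be the size of the pattern containing $j$, or $0$ if there is none. Then*

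$$\mathbf E\big[e^{\kappa X_j}\mathbf 1\{X_j>0\}\big]\le2(K^3/p)^h .$$

*Moreover, all components of $\{j:x_j\ne x'_j\}$ are blocks, except with probability at most $2N(K^3/p)^he^{-\kappa\ell}$.*

*Proof.* A pattern $(D,a,b,b')$ can occur only if $b_j\ne a_j$ or $b'_j\ne a_j$ for each $j\in D$. When it occurs, $x=x'=v$ on the neighbors of $D$. By (6) and $\min\{1,u\}\le u^{\lambda/2}$, its probability is at most

$$e^{\lambda+\lambda\Gamma\,\mathrm{sp}(a)}\,\mathbf E\big[\mathbf 1\{v_D=a\}R(b)^{\lambda/2}R(b')^{\lambda/2}\big].$$

Apply Cauchy–Schwarz and Lemma 2. Since $\lambda\Gamma-\gamma(1-\lambda)\le-\gamma/4$, we obtain the bound

$$2\zeta^{|D|/2}\exp\Big(-\frac\gamma4\mathrm{sp}(a)-\frac{\gamma\lambda}2\big[\mathrm{sp}(b)+\mathrm{sp}(b')\big]-\frac\rho2\big[\mathrm{bd}(a,b)+\mathrm{bd}(a,b')\big]\Big).$$

Every cut user is counted in the exponent, so this is at most $2\zeta^{|D|/2}e^{-ct}$. Multiply by $e^{\kappa(|D|+t)}$ and sum with Lemma 3 to get the first claim.

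A component $D'$ of $\{x\ne x'\}$ lies inside one pattern. Each user of $\partial_HD'$ has an item where $x\ne x'$ and an item where $x=x'$, so it is cut by that pattern. Thus $|D'|+|\partial_HD'|$ is at most the pattern's size. Markov's inequality and a union bound over $j$ finish the proof. □

## B ANALYSIS OF SEARCH AND HEAT

Let $W=1+MA+N\log(1/q)$, which bounds the range of $\log w_H(x)-d(x,x^\circ)/N$. Set

$$\xi=\frac\varepsilon{2KN},\qquad\theta_0=1+2N\log\frac{4KN}\varepsilon,\qquad T=\lceil W\theta_0\rceil,\qquad\eta=\Big(\frac\varepsilon{8T}\Big)^2,$$

and $\theta_s=\theta_0(1-s/T)$. Let $\ell$ be the least integer with $2N(K^3/p)^he^{-\kappa\ell}\le\eta$. Let $\mathcal D$ be the set of blocks, and let $n=\lceil N|\mathcal D|/\eta\rceil$.

**Proposition 2.** *With probability at least $1-\eta$,*
$$w_H(x)\le w_H(x^\circ)\,e^{\xi d(x,x^\circ)}\quad\text{for all }x.\tag{7}$$
*The law $\bar\pi$ of the output of Heat, given $\hat v$, satisfies $\mathbf E\,\mathrm{TV}(\bar\pi,\pi_H)\le\varepsilon$.*

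*Proof.* **The optimum.** By Lemma 4 and Proposition 1, with probability at least $1-\eta$ all components of $\{x^\circ\ne x^*\}$ are blocks. No user of $H$ meets two components. So $\log w_H(x^*)-\log w_H(x^\circ)$ is the sum of the gains from relabeling each component alone, and each gain is at most $\xi$. Thus $x^\circ$ also maximizes $\log w_H(x)-\xi d(x,x^\circ)$, which is (7).

Under (7), $\nu_{\theta_0}(x)/\nu_{\theta_0}(x^\circ)\le(\varepsilon/4KN)^{d(x,x^\circ)}$. Hence $\nu_{\theta_0}$ puts mass at most $e^{\varepsilon/4}-1\le\varepsilon/2$ outside $x^\circ$.

**One temperature.** Fix $\hat v$ and $s\in[T]$, and write $\nu=\nu_{\theta_s}$. Let $P_D$ be the kernel that redraws block $D$, and let $P$ be the average of these kernels. Each $P_D$ is an orthogonal projection in $L^2(\nu)$, so the spectrum of $P$ lies in $[0,1]$. Draw $x,x'$ independently from $\nu$, and let $\eta_s$ be the probability that some component of $\{x\ne x'\}$ is not a block. By Proposition 1, $\mathbf E\eta_s\le\eta$.

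The distribution $\nu$ factorizes over the items and the users of $H$. Therefore swapping $x$ and $x'$ on a component preserves $\nu(x)\nu(x')$, and it also preserves the components. Pass from $x$ to $x'$ by at most $N$ such swaps. For $f:[K]^N\to[0,e]$, Cauchy–Schwarz gives

$$\mathbf E\big(f(x)-f(x')\big)^2\le e^2\eta_s+N\sum_{D\in\mathcal D}\mathbf E\Big[\mathbf 1\{D\text{ is a component}\}\big(f(x)-f(x'_D,x_{D^c})\big)^2\Big].$$

Enlarge the event in the sum to "$x=x'$ on the neighbors of $D$". On this event, given $x$ and $x'_{D^c}$, the law of $x'_D$ is $\nu(\cdot\mid x_{D^c})$. So each summand is at most $2\langle f,(I-P_D)f\rangle$, and

$$\mathrm{Var}_\nu f\le e^2\eta_s+N|\mathcal D|\,\langle f,(I-P)f\rangle.\tag{8}$$

Since $\theta_{s-1}-\theta_s\le1/W$, the density $f_0=\nu_{\theta_{s-1}}/\nu$ takes values in $[0,e]$, and so does $f_n=P^nf_0$. As $u^{2n}(1-u)\le1/n$ on $[0,1]$, we have $\langle f_n,(I-P)f_n\rangle\le e^2/n$. Applying (8) to $f_n$ gives

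$$\mathrm{TV}(\nu_{\theta_{s-1}}P^n,\nu)\le\tfrac12\sqrt{\mathrm{Var}_\nu f_n}\le2\sqrt{\eta_s+\eta}.$$

**All temperatures.** Markov kernels do not increase total variation distance, so the errors add. Averaging over $\hat v$ and using Jensen's inequality,
$$\mathbf E\,\mathrm{TV}(\bar\pi,\pi_H)\le\eta+\varepsilon/2+2T\sqrt{2\eta}\le\varepsilon.\qquad\square$$

## C PROOFS OF THEOREMS 1–4

To *shift* a set $U$ is to add $1$ modulo $K$ to the class of each of its items. This changes $\psi_i$ only for $i\in\partial U$. It therefore multiplies the posterior weight by at least $c_U=q^{|U|}e^{-A|\partial U|}\le1$. For $j\in U$ we get $\pi_j(k+1)\ge c_U\pi_j(k)$ for every $k$, and so

$$1-\max_k\pi_j(k)\ge c_U/2.\tag{9}$$

**Lemma 5.** *$r\le CB^*$ and $P^*\le e^{-r/C}$.*

*Proof.* Call a peeled set $U$ *fragile* if $|\partial U|<2SL$ in the original graph, and let $r'$ be the number of fragile sets.

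When any other peeled set was deleted, more than $(2S-1)L$ of its boundary users were already gone. Each of them was deleted as a boundary user of an earlier set. At most $rL$ users are deleted in this way, and each meets at most $S-1$ later sets. Thus $(r-r')(2S-1)L\le rL(S-1)$, which gives $r\le2r'$.

Fragile sets are disjoint and have $c_U\ge c_0:=q^Le^{-2SLA}$. By (9), $B^*\ge r'c_0/2$. Starting from any $x$, shifting each subfamily of the fragile sets produces distinct labelings, with total probability at least $(1+c_0)^{r'}\pi(x)$. Hence $P^*\le(1+c_0)^{-r'}$. □

**Proof of Theorem 1.** Compute $r$. If the bound $e^{-r/C}$ of Lemma 5 is at most $\varepsilon$, any output will do. Otherwise $r=O(\log(1/\varepsilon))$, and Search on $H=[M]$ takes polynomial time. By (7),
$$\mathbf P[x^\circ=v]=\mathbf E\,\pi(x^\circ)\ge e^{-\xi N}P^*-\eta\ge P^*-\varepsilon.\qquad\square$$

**Proof of Theorem 2.** Let $H$ be the core, and let $I$ be the set of items that belong to a deleted user. Then $|I|\le(S+1)Lr$. Given $\hat v$, draw $x,x'\sim\pi_H$ independently of each other and of $v\sim\pi$.

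Let $E_j$ be the event that $j$ lies in a component of $\{x\ne v\}$ that meets $I$. If $x_j\ne v_j$ and $E_j$ fails, every user meeting the component of $j$ belongs to $H$. Swapping $x$ and $v$ on this component then preserves $\pi_H(x)\pi(v)$ and the disagreement set. It follows that
$$\mathbf P[v_j=k,E_j^c\mid\hat v]=\mathbf P[x_j=k,E_j^c\mid\hat v]\quad\text{for all }k.$$
So the marginals satisfy $\mathrm{TV}(\pi_{H,j},\pi_j)\le\mathbf P[E_j\mid\hat v]$. Each component of $\{x\ne v\}$ lies inside a pattern. By Proposition 1 with $h=1$,

$$\sum_j\mathbf E\,\mathrm{TV}(\pi_{H,j},\pi_j)\le\sum_{j\in I}\mathbf EX_j\le Cr.\tag{10}$$

Run Search and Heat on the core with accuracy $\varepsilon/(4N)$, repeat Heat $\lceil4KN^2/\varepsilon^2\rceil$ times, and let $\bar\beta_j$ be the empirical marginals. Bias and sampling error each contribute at most $\varepsilon/4$ to $\sum_j\mathbf E\,\mathrm{TV}(\bar\beta_j,\pi_{H,j})$. With (10), this proves the first claim.

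Given $\hat v$ and $\bar\beta_j$, the error probability of the mode of $\bar\beta_j$ exceeds the optimum by at most $2\,\mathrm{TV}(\bar\beta_j,\pi_j)$. Summing over $j$ and using Lemma 5 proves the second claim. □

**Proof of Theorem 3.** The sampler is given by Proposition 2 with $H=[M]$. Now suppose that $Q(k\mid k)\ge1-\delta$ for all $k$. In the definition of $\zeta$, the term $y=k$ is at most $\delta^\lambda$. By Hölder's inequality the other terms total at most $\delta^{1-\lambda}$, so $\zeta\le2\delta^\lambda$. Hence (2) holds with $L=1$ whenever
$$\delta\le\delta_0:=\big(\tfrac12(p/K^3)^4\big)^{1/\lambda}.$$
With $L=1$, Peel deletes nothing. □

**Proof of Theorem 4.** The lower bound is (9), applied to a set attaining $\sigma_j$.

For the upper bound, predict with a sample $x\sim\pi_H$ on the core, as in the proof of Theorem 2. The patterns that meet $I$ contain at most $Cr$ items in expectation. If $j$ lies in a pattern $D$ that avoids $I$, then $\partial D=\partial_HD$, so $X_j\ge\sigma_j$. By Proposition 1 this has probability at most $Ce^{-\kappa\sigma_j}$. Thus $B^*\le Cr+C\sum_je^{-\kappa\sigma_j}$. Items of fragile sets have $\sigma_j\le(2S+1)L$ and number at least $r/2$, so the first term is absorbed into the second. □

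## D PROOF OF THEOREM 5

A one-item user whose $\alpha_i$ equals $2$ in coordinate $k$ and $1$ elsewhere contributes the factor $2^{\mathbf 1\{x_j=k\}}$. A two-item user with $\alpha_i\equiv1$ contributes $2^{\mathbf 1\{x_j=x_{j'}\}}$. We can therefore realize $\mu\propto2^\Phi$, where $\Phi$ is any integer combination of these indicators with polynomially bounded coefficients, nonnegative on the equality indicators. Negative unary coefficients are allowed because $\sum_k\mathbf 1\{x_j=k\}=1$.

By a standard reduction, $k$-Clique reduces to the following problem. Given an $n$-vertex graph partitioned into $k$ cliques, find an independent set of size $k$. Give each vertex $u$ the weight $g_u=2nk+g'_u$, with $g'_u$ independent and uniform on $[2n]$. Every heaviest independent set then has maximum size. By the isolation lemma (Mulmuley et al., 1987), it is unique with probability at least $1/2$.

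For each vertex $u$, create three items with classes $a_u\in\{1,2\}$, $b_u\in\{2,3\}$ and $c_u\in\{1,3\}$. These restrictions are enforced by unary penalties that exceed the total range of all other terms. Write $z_u=\mathbf 1\{a_u=2\}$, $z'_u=\mathbf 1\{b_u=2\}$ and $z''_u=\mathbf 1\{c_u=1\}$. Under the restrictions,

$$\mathbf 1\{a_u=b_u\}=z_uz'_u,\qquad\mathbf 1\{b_u=c_u\}=(1-z'_u)(1-z''_u),\qquad\mathbf 1\{a_u=c_{u'}\}=(1-z_u)z''_{u'} .$$

Hence, with $G=1+\sum_ug_u$, we can realize

$$\Phi=\sum_ug_uz_u-G\sum_u\big[(z_u-z'_u)^2+(z'_u-z''_u)^2\big]-G\sum_{\text{edges }uu'}z_uz''_{u'} .$$

The maximizers of $\Phi$ encode the heaviest independent sets. Multiply $\Phi$ by $\lceil\log_2(N2^NK^N)\rceil$. If the maximizer $v^*$ is unique, then $\mu(v^*)\ge1-2^{-N}/N$, and so $B^*\le2^{-N}$. The assumed algorithm must then output $v^*$ with probability at least $1/4$ when the labels are generated from $v^*$.

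We instead generate labels from the known labeling that encodes the empty set. It differs from $v^*$ on at most $3k$ items, so each label vector keeps at least a $q^{3k}$ fraction of its probability. One trial therefore finds a maximum independent set with probability at least $q^{3k}/8$. Repeating $O(q^{-3k})$ times and checking the outputs solves the problem in time $q^{-3k}\,\mathrm{poly}(n)$. □
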